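# Airtime-efficient strongly convex federated learning by norm-based device selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In wireless federated learning (FL), uplink time is saved by quantizing updates and letting only some devices transmit. Chen, Shlezinger, Poor, Eldar, and Cui proposed selecting devices by gradient norm and link quality, but their $O(1/t)$ convergence theorem assumes uniform selection and bounded gradients. Here, a modified protocol with norm-based selection and the same lattice quantizer is analyzed for smooth convex local losses, a $\mu$-strongly convex global loss, and gradient noise of bounded variance. If device $i$ has weighted smoothness constant $L_i$ and needs time $\ell_i$ per packet, the expected uplink airtime needed for expected error $\varepsilon$ is of order $\sum_i\ell_i(1+\sqrt{L_i/\mu})\log(1/\varepsilon)$ as $\varepsilon\to0$. The protocol uses none of the individual $L_i$. It needs an upper bound on their sum, and a loose bound costs no airtime. A converse for gradient-based protocols in high dimension shows that this order is optimal when all $L_i\ge2\mu$ and the device with the largest $L_i$ contributes at most half of the sum.

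federated learning | device selection | lattice quantization | acceleration

**Significance.** Devices differ both in how hard their data are to fit and in how slowly they transmit. The fastest known sampling rules account for the first difference through constants that are difficult to compute. We show that, for smooth strongly convex learning, gradient norms can replace these constants, even with noisy gradients, a constant number of bits per coordinate, and unequal links.

---

Federated learning (FL) trains a shared model on data that remain on edge devices, under the direction of a central controller (CC) (1). Over a wireless network, much of the training time goes to uplink transmission. A protocol must therefore decide which devices transmit and how coarsely their messages are quantized.

Chen et al. (2) addressed both decisions. In their framework, every device reports a gradient norm, the CC favors large norms and short distances, and the selected updates pass through a dithered lattice quantizer (3). Their Theorem 1 bounds the error after $t$ rounds by $O(1/t)$. This result has three limitations: 1) it assumes uniform selection, so it does not cover the proposed rule; 2) it assumes gradients with bounded second moment; and 3) quantization, partial participation, and data heterogeneity all enter the $1/t$ term, so the guaranteed airtime grows as $1/\varepsilon$.

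Other work has improved separate parts of this picture. Quantizing gradient differences gives linear convergence (4), which can be accelerated under full (5, 6) or partial (7) participation. These accelerated bounds for compressed messages depend on the largest local smoothness constant. For $U$ devices with unequal constants $L_i$, the best known count is $U+\sum_i\sqrt{L_i/\mu}$ gradients, up to a logarithm (8, 9). Those methods use exact, unquantized gradients and take every $L_i$ as input. Norm-based rules have been analyzed without acceleration (10, 11), and cost-weighted sampling has been studied for stochastic gradient descent (12). The closest accelerated result for norm-proportional sampling (13) gives $U+\sqrt{U\sum_iL_i/\mu}$, which can be $\sqrt U$ times larger than the count of refs. 8 and 9.

In this study, we attain the smaller count without knowing the individual constants, and we do so with quantized messages, stochastic gradients, and unequal links. To our knowledge, no published method has this guarantee. The main new step lets the reported norms control each device's momentum as well as its selection probability. We first describe the protocol, then state its guarantee and a converse, and finally give the proofs.

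## Airtime-Efficient FL

**Learning Problem.** The devices minimize
$$f(b)=\sum_{i=1}^UF_i(b),\qquad F_i=\alpha_if_i,\qquad b\in\mathbb R^m,$$
where the weights $\alpha_i>0$ sum to one. We assume that:

1. each $F_i$ is convex and $L_i$-smooth, with $L_i>0$;
2. $f$ is $\mu$-strongly convex;
3. in each round, device $i$ can draw $\tau$ independent unbiased stochastic gradients of $f_i$, each of variance at most $\sigma_i^2$.

These conditions follow from those of ref. 2. Let $b^*$ be the minimizer, $f^*=f(b^*)$, and $\kappa=\sum_iL_i/\mu\ge1$. For the initial model $b_0$, let $\Delta>0$ satisfy
$$f(b_0)-f^*\le\Delta,\qquad\sum_i\frac{\|\nabla F_i(b_0)\|^2}{L_i+\mu}\le\Delta.\tag{1}$$

**Communication Model.** A packet carries a quantized unit vector $Q(v)$, where
$$\mathbb EQ(v)=v,\qquad\mathbb E\|Q(v)-v\|^2\le\omega-1.$$
The subtractively dithered lattice quantizer of refs. 2 and 3 has this property. For example, the cubic lattice with spacing $m^{-1/2}$ gives $\omega=13/12$. It outputs one of the $2^{O(m)}$ lattice points in a ball of radius 2, so it uses $O(1)$ bits per coordinate.

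A packet from device $i$ occupies a resource block for time $\ell_i>0$. The *airtime* is the sum of these times over all packets. As in ref. 2, all devices compute in every iteration, and neither the downlink nor scalar reports are charged. Define
$$S=\sum_i\ell_i\Big(1+\sqrt{L_i/\mu}\Big),\qquad\Sigma_1=\Big(\sum_i\alpha_i\sigma_i\sqrt{\ell_i}\Big)^2,\qquad\Sigma_2=\sum_i\alpha_i^2\sigma_i^2 .$$

**Model Updates.** The protocol has three parameters: an integer $K\ge\sqrt{2\kappa}$, a price of airtime $\lambda>0$, and a batch parameter $B>0$. With exact gradients we also allow $B=0$ and omit all noise terms. Put $T=10K$ and $c=1/(15000\,\omega)$. Numerical constants are not optimized.

Device $i$ keeps a local model $u_i$, an anchor $w_i$, a gradient memory $h_i$, and a weight $\gamma_i$. Stage $k=0,1,\dots$ starts from
$$u_{i,0}=w_{i,0}=b_k,\qquad\gamma_{i,1}=1/K,\qquad G_0=0.$$
The memories start at zero and carry over between stages. In iteration $t=1,\dots,T$, the CC broadcasts
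$$z_t=b_k-\frac1{\mu K}\Big(G_{t-1}+\sum_{s=1}^{t-1}G_s\Big),\tag{2}$$
and every device sets
$$u_{i,t}=\frac{(K+t-1)u_{i,t-1}+z_t+K\gamma_{i,t}w_{i,t-1}}{K+t+K\gamma_{i,t}},\qquad w_{i,t}=(1-\gamma_{i,t})w_{i,t-1}+\gamma_{i,t}u_{i,t}.\tag{3}$$
The device then spends $1+\lfloor2^kB\rfloor$ rounds forming a sample average $\tilde g_{i,t}$ that estimates $\nabla F_i(u_{i,t})$. The stage ends with
$$b_{k+1}=\frac{2Kb_k+\sum_{t=1}^Tz_t}{12K}.$$

**Probabilistic Device Selection.** Let $\lambda_k=2^{-k}\lambda$. Device $i$ computes
$$\delta_{i,t}=\tilde g_{i,t}-h_{i,t-1},\qquad a_{i,t}=\frac{\|\delta_{i,t}\|}{\theta_i},\qquad\theta_i=K\sqrt{\mu\lambda_k\ell_i/\omega},\tag{4}$$
and reports $a_{i,t}$. It is granted $n_{i,t}$ packets, where $n_{i,t}$ rounds $a_{i,t}$ at random to an adjacent integer with mean $a_{i,t}$. When $a_{i,t}\le1$, this is a selection probability proportional to the norm divided by the square root of the delay.

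Each packet is an independent quantization of the direction of $\delta_{i,t}$. The device and the CC both form
$$\hat\delta_{i,t}=\theta_i\sum_{j=1}^{n_{i,t}}Q_j\big(\delta_{i,t}/\|\delta_{i,t}\|\big).$$
Samples, roundings, and dithers are independent across devices and iterations. The remaining updates are
$$G_t=\sum_i(h_{i,t-1}+\hat\delta_{i,t}),\qquad h_{i,t}=h_{i,t-1}+\gamma_{i,t}\hat\delta_{i,t},$$
$$\gamma_{i,t+1}=\min\{1,\ 2\gamma_{i,t},\ \gamma_{i,t}+c\,a_{i,t}/K\}.\tag{5}$$

By Eq. 5, a device that transmits often is pulled harder toward its anchor, which steadies its gradient and reduces its later transmissions. This coupling replaces knowledge of $L_i$.

The other ingredients have earlier sources. The memory comes from ref. 4, the anchor from negative momentum (14), and device-specific query points from ref. 15. Acceleration by optimistic steps and averaging follows ref. 16. Accumulating observed norms is in the spirit of AdaGrad (17), and the square root of the cost is familiar from stratified sampling.

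**Convergence Analysis.** The main result holds for every choice of $\lambda$ and $B$.

**Theorem 1.** *There is an absolute constant $A$ with the following property. Under assumptions 1 through 3 and Eq. 1, let $K\ge\sqrt{2\kappa}$ and*
$$E=\max\Big\{\Delta,\ \ A\lambda\omega S,\ \ \sqrt{\frac{A\lambda\omega\Sigma_1}{\mu\tau B}},\ \ \frac{20\Sigma_2}{\mu\tau KB}\Big\}.$$
*Then $\mathbb Ef(b_k)-f^*\le2^{-k}E$ for every $k$, and every stage has expected airtime at most $E/(2\lambda)$.*

To count rounds, take $\ell_i=1$ and $R$ resource blocks. In addition to its sampling rounds, an iteration is charged $\lceil\sum_in_{i,t}/R\rceil$ upload rounds. This lets a device hold several blocks at once. If that is forbidden, as in ref. 2, Eq. 7 below holds with $R$ replaced by 1.

**Corollary 1.** *In the setting of Theorem 1, choose $N>0$, $\lambda=\Delta/(\omega N)$, and $B\ge(\Sigma_2/K+\Sigma_1/N)/(\mu\tau\Delta)$. Let $\varepsilon\le\Delta/2$.*

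*(a) With $N=\sum_i\ell_i$, expected error $\varepsilon$ is reached with expected airtime*
$$O\big(\omega S\log(\kappa\Delta/\varepsilon)\big).\tag{6}$$

*(b) Let $\ell_i=1$, $N\ge S$, and $K=\lceil\sqrt{2\kappa}\rceil$, and take the smallest allowed $B$. Then expected error $\varepsilon$ is reached in an expected number of rounds*
$$O\Big(\Big(\sqrt\kappa+\frac{\omega N}R\Big)\log\frac\Delta\varepsilon+\frac{\Sigma_2+\sqrt\kappa\,\Sigma_1/N}{\mu\tau\varepsilon}\Big).\tag{7}$$

The proofs are in *Materials and Methods*. The tuning in part (a) uses $\mu$, $\omega$, the delays, and upper bounds on $\kappa,\Delta,\Sigma_1,\Sigma_2$. Overestimating $\Delta$ affects only the logarithm. Overestimating the other three costs computation and broadcasts but leaves Eq. 6 unchanged.

In part (b), the choice $N=U(1+\sqrt\kappa)$ is always allowed. Since $\Sigma_1\le U\Sigma_2$, the $1/\varepsilon$ term then becomes $O(\Sigma_2/(\mu\tau\varepsilon))$. Quantization, participation, heterogeneity, and conditioning all multiply $1/\varepsilon$ in the bound of ref. 2. Here they appear only in the logarithmic term. Unlike in ref. 2, the number of rounds is random, and we bound its expectation.

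For the converse, a *gradient-based protocol of size $T_0$* runs for $T_0$ steps with shared randomness, after which the CC outputs a point $\hat b$. In each step, the CC broadcasts arbitrary data. Every device then evaluates its loss and exact gradient at up to $T_0$ adaptively chosen points, and sends a free control symbol from an alphabet of size $T_0$. It may also send a packet with arbitrary real content at cost $\ell_i$.

With exact gradients, any fixed number of stages of our protocol belongs to this class. A device can draw $n_{i,t}$ itself and, when it is positive, send $\hat\delta_{i,t}$ and $\gamma_{i,t}$ in one packet.

**Theorem 2.** *Fix $\mu,\Delta,T_0$, the weights, the delays, and constants $L_i\ge\alpha_i\mu$. Let $i^*$ maximize $L_i$, suppose $I=\{i\ne i^*:L_i\ge2\mu\}$ is nonempty, and put $S'=\sum_{i\in I}\ell_i\sqrt{L_i/\mu}$. For all sufficiently large $m$ and every gradient-based protocol of size $T_0$, some instance satisfying assumptions 1 and 2 and Eq. 1 with $b_0=0$ has*
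$$\mathbb Ef(\hat b)-f^*\ge\frac\Delta{250}\exp(-12\mathcal A/S'),$$
*where $\mathcal A$ is the expected airtime on that instance.*

If all $L_i\ge2\mu$ and device $i^*$ contributes at most half of $S$, then $S\le4S'$. In that case, for bounded $\omega$ and $\varepsilon\le\Delta/(500\kappa)$, Eq. 6 is optimal in this class up to a constant factor.

**Extensions.** Theorem 1 also covers fading. Suppose the delays $\ell_{i,t}$ are independent of each other and of the samples, identically distributed over iterations, and observed before selection. Define $\ell_i=(\mathbb E\sqrt{\ell_{i,t}})^2$. Replace $\theta_i$ by $\theta_i\sqrt{\ell_{i,t}/\ell_i}$ when drawing $n_{i,t}$ and forming $\hat\delta_{i,t}$, but keep the $a_{i,t}$ of Eq. 4 in Eq. 5.

Given $\delta_{i,t}$, the expected airtime is still $\ell_ia_{i,t}$, and $\hat\delta_{i,t}$ is still unbiased with variance at most $\omega\theta_i^2a_{i,t}$. The proof uses nothing else about the channel. Under Rayleigh fading with delay inversely proportional to capacity, this $\ell_i$ is finite although the mean delay is infinite. The converse concerns fixed delays only, and we do not claim that Eq. 7 is optimal.

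## Results

We compare guarantees analytically, taking equal weights, unit delays, and exact gradients. No simulations are reported.

**Equal Smoothness.** Here $S=U+\sqrt{U\kappa}$. With $N=S$ and $R=U$, Eq. 7 gives $O((\omega+(1+\omega/\sqrt U)\sqrt\kappa)\log(\Delta/\varepsilon))$ rounds, the order obtained in ref. 6.

**Unequal Smoothness.** Let two unidentified devices have $L_i=U^2\mu$, let the others have $L_i=2\mu$, and let $\omega=O(1)$. The guaranteed numbers of uploads, without logarithms, are as follows.

| Method | Needs each $L_i$ | Quantized | Uploads |
|---|---|---|---|
| Uniform selection (7) | No | Yes | $U^2$ |
| Norm-proportional sampling (13) | No | No | $U^{3/2}$ |
| Smoothness-based sampling (8, 9) | Yes | No | $U$ |
| Corollary 1(a) | No | Yes | $U$ |

By Theorem 2, order $U$ is necessary here.

## Materials and Methods

We first fix a stage $k$. Write $\Delta_k=\mathbb Ef(b_k)-f^*$, and let $\nu=\sum_i\ell_i\,\mathbb E\sum_ta_{i,t}$ be the expected airtime of the stage. The symbol $\lesssim$ hides absolute constants that do not depend on $A$.

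Let $\mathbb E_t$ condition on everything before the samples of iteration $t$. This fixes $z_t$, $u_{i,t}$, and $\gamma_{i,t}$. Put
$$g_{i,t}=\nabla F_i(u_{i,t}),\qquad\xi_{i,t}=h_{i,t-1}+\hat\delta_{i,t}-g_{i,t},\qquad s_i^2=\frac{\alpha_i^2\sigma_i^2}{\tau2^kB}.$$
Given $\delta_{i,t}$, the count $n_{i,t}$ has variance at most $a_{i,t}$. Hence $\hat\delta_{i,t}$ has mean $\delta_{i,t}$ and variance at most $\theta_i^2((\omega-1)a_{i,t}+a_{i,t})$. It follows that the $\xi_{i,t}$, which are conditionally independent across devices, satisfy
$$\mathbb E_t\xi_{i,t}=0,\qquad\mathbb E_t\|\xi_{i,t}\|^2\le s_i^2+\omega\theta_i^2\,\mathbb E_ta_{i,t}.\tag{8}$$
By induction and the Lipschitz continuity of the gradients, all iterates have finite second moments.

Define the moving average
$$\bar g_{i,0}=\nabla F_i(b_k),\qquad\bar g_{i,t}=(1-\gamma_{i,t})\bar g_{i,t-1}+\gamma_{i,t}g_{i,t},$$
and the quantity
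$$Y_i=\mathbb E\sum_{t=1}^T\gamma_{i,t}\|g_{i,t}-\bar g_{i,t-1}\|^2+\mathbb E\|\bar g_{i,T}-\nabla F_i(b_{k+1})\|^2.$$
Lemma 1 bounds the error and the $Y_i$ in terms of the airtime. Lemma 2 bounds the airtime in terms of the $Y_i$.

**Progress in One Stage.**

**Lemma 1.**
$$12\Delta_{k+1}+\frac12\sum_i\frac{Y_i}{L_i}\le4\Delta_k+\frac{20}{\mu K}\sum_is_i^2+2\lambda_k\nu.$$

*Proof.* Fix a device and drop its index. A convex $L$-smooth function satisfies (ref. 18, Theorem 2.1.5)
$$F(x)\ge F(u)+\langle\nabla F(u),x-u\rangle+\frac1{2L}\|\nabla F(x)-\nabla F(u)\|^2.\tag{9}$$
Let $\phi_0=F(b_k)$ and $\phi_t=(1-\gamma_t)\phi_{t-1}+\gamma_tF(u_t)$. Then $w_t$, $\phi_t$, and $\bar g_t$ average the past points, values, and gradients with the same weights. Averaging Eq. 9 and using convexity of the squared norm gives, for every $u$,
$$\phi_t\ge F(u)+\langle\nabla F(u),w_t-u\rangle+\frac1{2L}\|\bar g_t-\nabla F(u)\|^2.\tag{10}$$

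By Eq. 3,
$$z_t-b^*=(u_t-b^*)+(K+t-1)(u_t-u_{t-1})+K\gamma_t(u_t-w_{t-1}).$$
Take the inner product with $g_t$, and apply convexity, Eq. 9, and Eq. 10 to the three terms in turn:
$$\begin{aligned}\langle g_t,z_t-b^*\rangle\ge{}&(K+t)F(u_t)-(K+t-1)F(u_{t-1})+K(\phi_t-\phi_{t-1})-F(b^*)\\&+\frac K{2L}\big(\|g_t-g_{t-1}\|^2+\gamma_t\|g_t-\bar g_{t-1}\|^2\big).\end{aligned}$$

Eq. 3 also shows that $(K+t)u_t+Kw_t$ increases by $z_t$ in iteration $t$, whatever the value of $\gamma_t$. Thus $11u_T+w_T=12b_{k+1}$ for every device. By convexity and Eq. 10 at $u=b_{k+1}$,
$$11F(u_T)+\phi_T\ge12F(b_{k+1})+\frac1{2L}\|\bar g_T-\nabla F(b_{k+1})\|^2.$$
Put $X=\sum_iL_i^{-1}\mathbb E\sum_t\|g_{i,t}-g_{i,t-1}\|^2$. Summing over iterations and devices and using Eq. 8 yields
$$\mathbb E\sum_t\langle G_t,z_t-b^*\rangle\ge12K\Delta_{k+1}-2K\Delta_k+\frac K2\Big(X+\sum_i\frac{Y_i}{L_i}\Big).\tag{11}$$

For an upper bound, let $\eta=1/(\mu K)$ and $y_t=b_k-\eta\sum_{s\le t}G_s$, so that $z_t=y_{t-1}-\eta G_{t-1}$ by Eq. 2. Expanding the squares gives
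$$\langle G_t,z_t-b^*\rangle\le\frac{\|y_{t-1}-b^*\|^2-\|y_t-b^*\|^2}{2\eta}+\frac\eta2\|G_t-G_{t-1}\|^2.$$
By strong convexity, the first terms sum to at most $K\Delta_k$ in expectation.

Split $G_t$ into $\sum_ig_{i,t}$ and the martingale difference $\sum_i\xi_{i,t}$. Since $u_{i,1}=b_k$, the first part at $t=1$ is $\nabla f(b_k)$, whose expected squared norm is at most $2\mu\kappa\Delta_k$. By Cauchy–Schwarz, its later increments have expected squared norms summing to at most $\mu\kappa X$. Therefore
$$\frac\eta2\sum_t\mathbb E\|G_t-G_{t-1}\|^2\le\eta\mu\kappa(2\Delta_k+X)+2\eta\sum_{i,t}\mathbb E\|\xi_{i,t}\|^2.$$
Here $\eta\mu\kappa\le K/2$. By Eqs. 4 and 8, the last term is at most $20\mu^{-1}\sum_is_i^2+2K\lambda_k\nu$. Combining with Eq. 11 cancels $X$, and dividing by $K$ proves the lemma. ∎

**Packets Sent by One Device.** Fix a device and drop its index. Its memory errors at the two ends of the stage are
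$$D=\mathbb E\|h_0-\nabla F(b_k)\|^2,\qquad D^+=\mathbb E\|h_T-\nabla F(b_{k+1})\|^2.$$
Define the deterministic quantities
$$n^\circ=\frac{Ks}\theta+\frac1c,\qquad\beta=\min\Big\{1,\frac{cn^\circ}K\Big\},\qquad J=\frac{\beta\theta^2(n^\circ)^2}K.$$
Since $\beta\ge1/K$, we have $J\ge\theta^2/(cK)^2$. Also $J\ge K\beta s^2$.

**Lemma 2.** *With $C_0=14001$, the quantity $W=\mathbb E\sum_t\gamma_ta_t^2$ satisfies*
$$\mathbb E\sum_ta_t\lesssim(K^2W/c)^{1/3}+(KW)^{1/2},\tag{12}$$
$$\theta^2W\le3(Y+D)+4C_0J.\tag{13}$$
*Moreover,*
$$D^+\le\tfrac14D+3Y+4C_0J.\tag{14}$$

*Proof.* The weights $\gamma_t$ are nondecreasing and lie in $[1/K,1]$.

*Step 1: counting packets.* Fix $\Gamma\in(0,1/2]$. In an iteration with $\gamma_t<\Gamma$ and $ca_t/K\le\gamma_t$, the weight increases by exactly $ca_t/K$ and stays below $2\Gamma$. These iterations contribute at most $2\Gamma K/c$ to $\sum_ta_t$.

In every other iteration, either $\gamma_t\ge\Gamma$ or the weight doubles. The sum of $1/\gamma_t$ over those iterations is thus at most $T/\Gamma+2K\le11K/\Gamma$. By Cauchy–Schwarz,
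$$\mathbb E\sum_ta_t\le2\Gamma K/c+\sqrt{11KW/\Gamma}.$$
Taking $\Gamma=\min\{1/2,(c^2W/K)^{1/3}\}$ proves Eq. 12. The case $W=0$ is trivial.

*Step 2: noise entering the memory.* Put
$$V=\mathbb E\sum_t\gamma_t^2a_t,\qquad\bar\gamma=(\mathbb E\gamma_{T+1}^3)^{1/3},\qquad H=\omega\theta^2V+s^2T\bar\gamma.$$
We show that
$$H\le\theta^2W/100+C_0J.\tag{15}$$
Eq. 5 gives $\gamma_{t+1}^3-\gamma_t^3\le7\gamma_t^2ca_t/K$, so $\bar\gamma^3\le K^{-3}+7cV/K$. Cauchy–Schwarz gives $V\le(10KW\bar\gamma^3)^{1/2}$, and so $7cV/K\le\bar\gamma^3/2+245c^2W/K$. Hence
$$\bar\gamma^3\le2K^{-3}+490c^2W/K.\tag{16}$$
Substituting back,
$$V\le70cW+\sqrt{20W}/K\le75cW+1/(cK^2).$$
By the choice of $c$, this gives $\omega\theta^2V\le\theta^2W/200+J$.

If $\bar\gamma\le1400\beta$, then $s^2T\bar\gamma\le14000J$. Otherwise $\beta<1$, so $cs/\theta+1/K=\beta<\bar\gamma/1400$. Eq. 16 then gives $\bar\gamma^3\le980c^2W/K$, and
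$$s^2T\bar\gamma\le\frac{10K\theta^2\bar\gamma^3}{1400^2c^2}\le\frac{\theta^2W}{200}.$$
Eq. 15 follows in both cases.

*Step 3: memory error.* The difference $e_t=h_t-\bar g_t$ obeys $e_t=(1-\gamma_t)e_{t-1}+\gamma_t\xi_t$. By Eq. 8,
$$\mathbb E_t\|e_t\|^2\le(1-\gamma_t)\|e_{t-1}\|^2+\gamma_t^2(s^2+\omega\theta^2\mathbb E_ta_t).$$
Summing this inequality, and separately iterating it with $\gamma_t\ge1/K$, gives
$$\mathbb E\sum_t\gamma_t\|e_{t-1}\|^2\le D+H,\qquad\mathbb E\|e_T\|^2\le\exp(-10)D+H.$$
Also,
$$\mathbb E_t\|\delta_t\|^2\le2\|g_t-\bar g_{t-1}\|^2+2\|e_{t-1}\|^2+s^2.$$
Multiplying by $\gamma_t$ and summing yields $\theta^2W\le2Y+2D+3H$. Together with Eq. 15, this proves Eq. 13 and gives $H\le0.03(Y+D)+1.04C_0J$. Eq. 14 now follows from $D^+\le2\mathbb E\|e_T\|^2+2Y$. ∎

**Proof of Theorem 1.** Put $E_k=2^{-k}E$, $\bar\nu=E/(2\lambda)$, and $\tilde L_i=L_i+\mu$. Then $E_k=2\lambda_k\bar\nu$. The ratio $s_i/\theta_i$ does not depend on $k$, so $J_i$ halves from one stage to the next.

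We prove by induction that, at the start of stage $k$, there are numbers $p_i\ge0$ with
$$\Delta_k\le E_k,\qquad D_i\le p_i+16C_0J_i,\qquad\sum_ip_i/\tilde L_i\le144E_k.\tag{17}$$
For $k=0$, take $p_i=\|\nabla F_i(b_0)\|^2$ and use Eq. 1.

Assume Eq. 17, and let $x=\nu/\bar\nu$, which is finite. Lemma 1 and the last entry in the definition of $E$ give
$$12\Delta_{k+1}+\tfrac12\sum_iY_i/L_i\le(5+x)E_k.\tag{18}$$
Thus $P_i=Y_i+p_i$ satisfies $\sum_iP_i/\tilde L_i\lesssim(1+x)E_k$.

By Eq. 13, $\theta_i^2W_i\lesssim P_i+J_i$. Both $(K^2J_i/(c\theta_i^2))^{1/3}$ and $(KJ_i/\theta_i^2)^{1/2}$ are at most $n_i^\circ$. Eq. 12 and the definition of $\theta_i$ therefore give
$$\nu\lesssim\sum_i\ell_in_i^\circ+\Big(\frac{\omega^2}{\mu\lambda_k}\Big)^{1/3}\sum_i\ell_i^{2/3}P_i^{1/3}+\Big(\frac\omega{\mu\lambda_kK}\Big)^{1/2}\sum_i(\ell_iP_i)^{1/2}.\tag{19}$$

We bound the three terms, using $A\ge1$ and $\omega S\le2\bar\nu/A$. The first satisfies
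$$\sum_i\ell_in_i^\circ\lesssim\omega S+\sqrt{\frac{\omega\Sigma_1}{\lambda\mu\tau B}}\lesssim\frac{\bar\nu}{\sqrt A}.$$
For the second, Hölder's inequality gives
$$\sum_i\ell_i^{2/3}P_i^{1/3}\le\Big(\sum_i\ell_i\sqrt{\tilde L_i}\Big)^{2/3}\Big(\sum_iP_i/\tilde L_i\Big)^{1/3}.$$
Since $\sum_i\ell_i\sqrt{\tilde L_i}\le\sqrt\mu\,S$, the second term is $\lesssim(\omega S)^{2/3}((1+x)\bar\nu)^{1/3}$.

For the third, $\tilde L_i\le\mu K^2$ implies $\sum_i\ell_i\tilde L_i\le\mu KS$. By Cauchy–Schwarz, that term is $\lesssim(\omega S(1+x)\bar\nu)^{1/2}$.

Consequently, Eq. 19 gives $x\le C\sqrt{(1+x)/A}$ for an absolute constant $C\ge1$. Set $A=2C^2$. Then $x^2\le(1+x)/2$, so $x\le1$. This is the airtime bound.

Eq. 18 now gives $\Delta_{k+1}\le E_{k+1}$ and $\sum_iY_i/L_i\le12E_k$. With $p_i^+=p_i/4+3Y_i$, Eq. 14 yields
$$D_i^+\le p_i^++16C_0(J_i/2),\qquad\sum_ip_i^+/\tilde L_i\le72E_k=144E_{k+1}.$$
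This completes the induction. ∎

**Proof of Corollary 1.** The tuning gives $E=O(\Delta(1+S/N))$ and expected airtime $O(\omega(N+S))$ per stage. Run $\lceil\log_2(E/\varepsilon)\rceil$ stages. In part (a), $1\le S/N\le1+\sqrt\kappa$, which gives Eq. 6. In part (b), $E=O(\Delta)$, and stage $k$ takes at most $T(2+2^kB)+O(\omega N/R)$ rounds in expectation. Summing over the stages gives Eq. 7. ∎

**Proof of Theorem 2.** We use Nesterov's quadratic chain (18), split between two parties as in ref. 19 and hidden in random directions as in ref. 20. Ref. 9 has a lower bound for unequal constants that counts gradient evaluations. Here evaluations and control symbols are free, and only packets are charged.

*Step 1: the instance.* For each $i\in I$, reserve a block of coordinates made of $M$ sub-blocks of dimension $d$. Write $x^{(i)}$ for the component of $x$ in this block. Draw $v_{i,j}$ independently and uniformly from the unit sphere of sub-block $j$. For $j>M$, let the $v_{i,j}$ be orthonormal vectors orthogonal to $\mathbb R^m$ in a larger Hilbert space. Put $x_{i,j}=\langle v_{i,j},x\rangle$.

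For a small $\rho>0$ and $j\le M$, define the convex *link*
$$q_{i,j}(x)=\frac{L_i}8\max\{(x_{i,j}-x_{i,j+1})^2,\ \rho^2\|x^{(i)}\|^2\}.$$
Let
$$\Phi_i^{\rm odd}(x)=\min_y\Big\{\sum_{j\text{ odd}}q_{i,j}(y)+\frac{L_i}4\|y-x^{(i)}\|^2\Big\},\tag{20}$$
where $y$ ranges over block $i$, and define $\Phi_i^{\rm even}$ likewise. These Moreau envelopes are convex and $(L_i/2)$-smooth, with zero value and gradient at the origin.

Every $F_i$ contains the term $\alpha_i\mu\|x\|^2/2$. Device $i\in I$ also holds $\Phi_i^{\rm odd}(x)-r_ix_{i,1}$, with $r_i>0$ chosen below. Device $i^*$ also holds $\sum_{i\in I}\Phi_i^{\rm even}$. Because the blocks are orthogonal, assumptions 1 and 2 hold.

Links of equal parity involve orthogonal directions. Evaluating Eq. 20 at $\rho=0$ therefore shows that $f\ge f^\infty$ on $\mathbb R^m$, where
$$f^\infty(x)=\frac\mu2\|x\|^2+\sum_{i\in I}\Big[\frac{L_i}{16}\sum_{j\ge1}(x_{i,j}-x_{i,j+1})^2-r_ix_{i,1}\Big].$$
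The minimizer $x^\infty$ of $f^\infty$ has $x_{i,j}^\infty\propto\exp(-j\varphi_i)$, where $\sinh^2(\varphi_i/2)=2\mu/L_i$. In particular, $\varphi_i\le\sqrt{8\mu/L_i}\le2$. Evaluating $f$ at the truncation of $x^\infty$ gives $f^*\le\min f^\infty+o(1)$. Here and below, $o(1)$ is made small by taking $M$ large and then $\rho$ small, uniformly in $d$.

Let $\pi_i=\ell_i\sqrt{L_i/\mu}/S'$, and choose $r_i$ so that $\mu\sum_j(x^\infty_{i,j})^2=\pi_i\Delta/2$. The initial gap of chain $i$ in $f^\infty$ is
$$\frac\mu2\big(1+\exp(-\varphi_i)\big)\sum_j(x_{i,j}^\infty)^2\le\frac{\pi_i\Delta}2.$$
That chain is $(\mu+L_i/2)$-smooth, so $r_i^2\le(\mu+L_i/2)\pi_i\Delta$. Both parts of Eq. 1 follow.

*Step 2: what a packet reveals.* Condition on the protocol's randomness. A *schedule* lists all control symbols and all decisions to send a packet. The number of schedules is finite and independent of $d$. Fix one and run the protocol with that schedule imposed.

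Consider an idealized version of this run. While device $i$ has sent $n$ packets, every link $q_{i,j}$ with $j\ge2n+2$ is replaced by its lower bound $L_i\rho^2\|x^{(i)}\|^2/8$. By induction over the run, during this period:

- the history of device $i$ does not depend on $v_{i,j}$ for $j\ge2n+3$;
- the histories of all other parties do not depend on $v_{i,j}$ for $j\ge2n+2$.

Indeed, the retained odd links involve only vectors up to $v_{i,2n+2}$, the retained even links only vectors up to $v_{i,2n+1}$, and the first $n$ packets only vectors up to $v_{i,2n}$.

At each evaluation, the minimizer $y$ of the idealized Eq. 20 is thus independent of the vectors in the links that were replaced. By Markov's inequality, each such link differs from its replacement at $y$ with probability at most $1/(d\rho^2)$. If none differs, $y$ also minimizes the true expression, which is everywhere at least as large. The true and idealized values and gradients then agree.

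Similarly, if device $i$ sends $n_i$ packets in total, the idealized output is independent of $v_{i,j}$ for $j\ge2n_i+2$. Take a union bound over evaluations, links, and schedules, including the schedule that actually occurs. With probability tending to one as $d\to\infty$, uniformly over protocols, the true output satisfies
$$|\hat b_{i,j}|\le\rho\|\hat b\|\qquad\text{for all }i\in I,\ j\ge2n_i+2.$$

*Step 3: the error.* On this event,
$$\|\hat b-x^\infty\|^2\ge\sum_{i\in I}\ \sum_{j\ge2n_i+2}(x^\infty_{i,j})^2-o(1).$$
This follows from the coordinate bound when $\|\hat b\|\le2\|x^\infty\|$. Otherwise the left side is at least $\|x^\infty\|^2$. Strong convexity of $f^\infty$ and Jensen's inequality give
$$f(\hat b)-f^*\ge\frac\Delta4\sum_{i\in I}\pi_i\exp\big(-(4n_i+2)\varphi_i\big)-o(1)\ge\frac\Delta{220}\exp\Big(-\frac{12}{S'}\sum_i\ell_in_i\Big)-o(1).$$

The airtime is at most $T_0\sum_i\ell_i$, so the exponential is bounded away from zero independently of $M$, $\rho$, and $d$. In expectation, we can therefore absorb the $o(1)$ term and the exceptional event by replacing 220 with 250. The resulting inequality holds on average over the vectors $v_{i,j}$, and hence for some fixed choice of them. Jensen's inequality over the protocol's randomness completes the proof. ∎
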